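# Follow the Leader with Dropout: How Much Binarization Is Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Follow the Leader has optimal regret for prediction with expert advice if the losses are randomly binarized and then subjected to dropout (van Erven, Kotłowski and Warmuth, 2014). For standard dropout, which leaves the surviving losses unchanged, only a lower bound of order $K$, the number of experts, was given. We determine its worst-case regret up to constant factors, jointly in $K$, the horizon $T$ and the loss $L^*$ of the best expert. In terms of the horizon it is
$$\Theta\big(\min\{T,\ K+\sqrt T\,\ln^{3/2}K\}\big),$$
and in terms of $L^*$ it is $\Theta(\sqrt{KL^*}+K)$.

We then ask how much binarization is needed. Keep a loss $x$ with probability proportional to $q(x)$, and replace it by $x/q(x)$ if it is kept. Under natural monotonicity assumptions, a single integral gives the regret of every such rule, up to constant factors and an additive $O(K)$. A leading term of order $\sqrt{L^*\ln K}$ requires $q(x)=O(x)$, which is binarization up to a constant. The minimax rate $\sqrt{T\ln K}$ requires far less: it is attained, up to an additive $O(\ln K\ln\ln K)$, if and only if $\int_0^1\sqrt{q(x)}\,\mathrm dx/x<\infty$.

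**Keywords:** Online learning, expert setting, Follow the Perturbed Leader, dropout, regret lower bounds, anti-concentration

## 1. Introduction

In prediction with expert advice, a learner picks one of $K$ experts in each of $T$ trials and then sees a loss in $[0,1]$ for every expert. Its *regret* is its expected total loss minus the total loss $L^*$ of the best expert. The optimal guarantees are of order $\sqrt{T\ln K}$ and, more finely, $\sqrt{L^*\ln K}+\ln K$ (Cesa-Bianchi et al., 1997; Freund and Schapire, 1997).

Always picking the expert that has done best so far, known as *Follow the Leader* (FTL), can lead to linear regret. The classical remedy is to add noise to the cumulative losses (Hannan, 1957; Kalai and Vempala, 2005; Devroye et al., 2013). Van Erven et al. (2014) found that dropout can supply this noise. Their *binarized dropout perturbation* (BDP) turns a loss $x$ into $1$ with probability $(1-\alpha)x$ and into $0$ otherwise. FTL on these losses attains both optimal guarantees without tuning.

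*Standard dropout* keeps the loss $x$ itself, with probability $1-\alpha$. Van Erven et al. set it aside after showing that its regret can be $(K-1)/2$ while $L^*$ is arbitrarily small. That bound does not grow with $T$ or $L^*$, so it leaves open whether binarization merely removes a start-up cost. Moreover, the two perturbations are the endpoints of a whole family, in which the probability of keeping a loss depends more or less strongly on its size. *How strong does this dependence have to be?*

We answer this by computing the regret of the whole family. A loss $x$ is kept with probability $(1-\alpha)q(x)$, and is then recorded as $x/q(x)$. The functions
$$q_p(x)=\Big(1+\tfrac1p\ln\tfrac1x\Big)^{-p},\qquad p>0,$$
illustrate the outcome. They tend to standard dropout as $p\to0$ and to BDP as $p\to\infty$. The leading terms of the worst-case regret, for large $T$ and for large $L^*$ respectively, have the following orders. Only the last row was known.

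| Perturbation | In terms of $T$ | In terms of $L^*$ |
|---|---|---|
| standard dropout, $q=1$ | $\sqrt T\,(\ln K)^{3/2}$ | $\sqrt{KL^*}$ |
| $q_p$ with $0<p<2$ | $\sqrt T\,(\ln K)^{(3-p)/2}$ | $\sqrt{KL^*}$ |
| $q_2$ | $\sqrt{T\ln K}\,\ln\ln K$ | $\sqrt{KL^*}$ |
| $q_p$ with $p>2$ | $\sqrt{T\ln K}$ | $\sqrt{KL^*}$ |
| BDP, $q(x)=x$ | $\sqrt{T\ln K}$ | $\sqrt{L^*\ln K}$ |

So standard dropout is a no-regret algorithm, and over long horizons it misses the minimax rate by a factor of order exactly $\ln K$. A keep probability that decays like a sufficiently high power of the logarithm already repairs this. For bounds in terms of $L^*$, nothing essentially weaker than binarization will do.

The mechanism is as follows. Many small losses move an expert to a prescribed cumulative loss while adding little noise. The adversary can therefore park groups of experts at many distinguishable levels. It then attacks the groups one after another, and the algorithm pays regret on each of them.

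As far as we know, no upper bound was available for standard dropout on non-binary losses. Two other works on data-dependent perturbations are closely related. Li and Tewari (2018) drop entire loss vectors and prove regret $O(K^2\sqrt{T\ln\ln T})$. We borrow their idea of sorting the losses by scale. Komiyama et al. (2025) analyze loss-dependent binary perturbations that arise from a truthful mechanism, using tail bounds for Poisson binomial variables, and obtain $O(\sqrt{TK}\ln T)$.

Our results leave several questions open.

1. What is the exact lower-order term for a general $q$? We show that it is $\Theta(K)$ for standard dropout, but we do not know whether the factor $\ln\ln K$ in Theorem 4.1 is needed.
2. Is there a similar integral test for perturbations that can make a loss negative?

**Outline** Section 2 defines the family and states the result for standard dropout. Section 3 proves matching upper and lower bounds for the whole family. Section 4 gives the integral test. The proof of a probabilistic lemma and the upper bound of Section 4 are in the appendix.

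## 2. Dropout with a Loss-dependent Keep Probability

**Setting** Let $K\ge2$. The losses $\ell_{t,k}\in[0,1]$ are fixed in advance. Write $L_{t,k}=\sum_{t'\le t}\ell_{t',k}$, $L_t^*=\min_kL_{t,k}$ and $L^*=L_T^*$. If the algorithm picks $\hat k_t$ in trial $t$, its expected losses are $\hat\ell_t=\mathbb E[\ell_{t,\hat k_t}]$ and $\widehat L_t=\sum_{t'\le t}\hat\ell_{t'}$. For $0<L\le T$, its worst-case regret is
$$\mathcal R(T,K,L)=\sup\big\{\widehat L_T-L^*\ :\ \text{loss sequences of length $T$ with } L^*\le L\big\}\ \ge 0 .$$
Shorter sequences are padded with zero losses.

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, these and the constants hidden in $\asymp$ depend only on $\alpha$.

**Keep Functions** A *keep function* is a map $q:(0,1]\to(0,1]$ with $q(1)=1$ such that both $q(x)$ and $s(x)=x/q(x)$ are nondecreasing. In words, a larger loss is at least as likely to be kept, and is recorded as at least as large. Zero losses stay zero, and all other losses are perturbed independently:
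$$\widetilde\ell_{t,k}=\begin{cases}s(\ell_{t,k})&\text{with probability }\beta q(\ell_{t,k}),\\0&\text{otherwise.}\end{cases}$$
The algorithm picks a minimizer $\hat k_t$ of $\widetilde L_{t-1,k}=\sum_{t'<t}\widetilde\ell_{t',k}$. Ties are broken by a uniformly random ordering of the experts, drawn afresh in each trial. Standard dropout has $s(x)=x$, and BDP has $s(x)=1$.

The monotonicity assumptions give $s\le1$, $q(x)\ge x$ and
$$\theta s(x)\le s(\theta x)\le s(x)\qquad(0<\theta\le1).\tag{2.1}$$
In particular $s$ is continuous.

**The Variance at a Given Level** The perturbation of a loss $x$ has mean $\beta x$, second moment $\beta xs(x)$, and variance at least $\alpha\beta xs(x)$. Define
$$V(y)=y\,s(y/T)\quad(0<y\le T),\qquad V(0)=0 .$$
Then $V$ is nondecreasing, $V(y)\le y$, and $V(\theta y)\ge\theta^2V(y)$ for $0<\theta\le1$. Up to a constant, $V(y)$ is the least variance with which an expert can reach cumulative loss $y$:
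$$\text{if at most $T$ losses sum to at least $y$, their perturbed sum has variance at least }\tfrac{\alpha\beta}4V(y).\tag{2.2}$$
Indeed, the losses $x\ge y/(2T)$ sum to at least $y/2$, and each of them has $s(x)\ge s(y/T)/2$ by (2.1).

**Standard Dropout** For standard dropout we obtain the regret in every range of the parameters.

**Theorem 2.1** *For standard dropout, and all $T\ge1$, $K\ge2$ and $0<L\le T$,*
$$\mathcal R(T,K,L)\asymp\begin{cases}\min\big\{T,\ K+\sqrt{KL}\big\}&\text{if }KL\le T,\\[2pt] \min\big\{T,\ K+\sqrt T\,\ln^{3/2}(1+KL/T)\big\}&\text{if }KL\ge T.\end{cases}$$

The rates in the abstract are the cases $L=T$ and $T\to\infty$. The theorem will follow from Theorem 3.1 and the next lemma, which speeds up the construction of van Erven et al. (2014, Theorem 2.1) so that it needs only $O(K)$ trials.

**Lemma 2.2** *For standard dropout, $\mathcal R(T,K,L)\ge c\min\{T,K\}$.*

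**Proof** Giving unit loss to all experts but one in the first trial yields regret at least $1/2$ with $L^*=0$. So we may assume that $T_0=\lfloor T/2\rfloor$ satisfies $T_0\ge2$ and $T_0\alpha^{T_0}\le1/2$. Let $n=\min\{K,T_0\}$. Experts $k>n$ always get unit loss.

In each of the first $T_0$ trials, expert $k\le n$ gets loss $\epsilon T^k$, where $\epsilon T^{n+1}=\min\{L,1/4\}$. With probability at least $1-n\alpha^{T_0}\ge1/2$, each of these experts keeps at least one loss. In that case $\widetilde L_{T_0,1}<\dots<\widetilde L_{T_0,n}$.

In trial $T_0+j$, for $j=1,\dots,n-1$, experts $1,\dots,j$ get loss $1$ and experts $j+1,\dots,n$ get loss $0$. On the event above, expert $j$ enters this trial strictly ahead of $j+1,\dots,n$, so the algorithm loses $1$. Since $L^*\le\min\{L,1/4\}$, the regret is at least $(n-1)/2-1/4\ge n/8$. ■

## 3. The Regret for an Arbitrary Keep Function

Define
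$$\eta(y)=\sqrt{\frac{\ln\big(1+Ks(y/T)\big)}{V(y)}},\qquad G=\int_0^L\eta(y)\,\mathrm dy .$$
Because $\ln(1+Kz)/z$ is decreasing in $z$ and at most $K$, the function $\eta$ is decreasing and $\eta(y)\le\sqrt{K/y}$. In the analysis, $\eta(y)$ plays the role of a learning rate for the period in which the best expert has loss about $y$.

**Theorem 3.1** *For every keep function, and all $T\ge1$, $K\ge2$ and $0<L\le T$,*
$$cG-CK\ \le\ \mathcal R(T,K,L)\ \le\ C(G+K).$$

We first derive its consequences.

**Proof of Theorem 2.1** For $s(x)=x$,
$$G=\sqrt T\int_0^{KL/T}\frac{\sqrt{\ln(1+u)}}u\,\mathrm du .$$
This is of order $\sqrt{KL}$ if $KL\le T$, and of order $\sqrt T\ln^{3/2}(1+KL/T)$ if $KL\ge T$. The upper bound follows from Theorem 3.1 and $\mathcal R\le T$. If $K\ge T$, the lower bound is Lemma 2.2. Otherwise that lemma gives $K\le C\mathcal R$, and then Theorem 3.1 gives $G\le C\mathcal R$. ■

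**Corollary 3.2** *Let $s_0=\lim_{x\downarrow0}s(x)$. Put $F=\ln(1+Ks_0)/s_0$ if $s_0>0$, and $F=K$ if $s_0=0$. Then*
$$c\sqrt{FL}-CK\le\sup_{T\ge L}\mathcal R(T,K,L)\le C\big(\sqrt{FL}+K\big).$$

**Proof** By monotone convergence, $G$ increases to $2\sqrt{FL}$ as $T\to\infty$. ■

Thus there are only two possibilities for the leading term. It is $\sqrt{L^*\ln K}$, with a constant depending on $s_0$, if $q(x)=O(x)$. It is $\sqrt{KL^*}$ otherwise.

Both halves of Theorem 3.1 use the following estimate. It is related to the local tail bounds of Devroye and Lugosi (2008) and to the bound on influences of halfspaces of Keller and Klein (2019, Theorem 1.4). Appendix A proves it by the classical method of exponential tilting.

**Lemma 3.3** *There is an absolute constant $A\ge1$ with the following properties. Let $X$ be a finite sum of independent random variables with values in $[0,h]$, and let $\sigma^2$ be its variance.*

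*(a) Suppose $\sigma^2\ge Nh^2$ with $N\ge0$. Let $S=X+X_0$ with $X_0$ independent of $X$, and let $J$ be $(-\infty,m)$ or $(-\infty,m]$. Then for every $\epsilon>0$,*
$$\Pr(S\in J,\ S>m-h)\le\epsilon\Pr(S\in J)+\frac{A}{\sqrt{1+N}}\,e^{-\epsilon^2N/A}.$$

*(b) If $h=1$, $\sigma^2\ge A$ and $0<z\le\sigma^2/A$, then $\Pr(X\le\mathbb EX-z)\ge A^{-1}e^{-Az^2/\sigma^2}$.*

### 3.1. The Upper Bound

Let $M_t=\min_k\widetilde L_{t,k}$. Let $\Gamma_t=\min_{j\ne\hat k_t}\widetilde L_{t-1,j}-M_{t-1}$ be the margin of the leader, and put
$$\delta_t=\sum_{k:\,\ell_{t,k}>0}\ell_{t,k}\Pr\big(\hat k_t=k,\ \Gamma_t<s(\ell_{t,k})\big)\ \le\ \hat\ell_t .$$
The first step is the be-the-leader argument of Kalai and Vempala (2005), as used by Devroye et al. (2013) and van Erven et al. (2014).

**Lemma 3.4** *For every $t\le T$, $\ \widehat L_t-L_t^*\le\delta_1+\dots+\delta_t$.*

**Proof** Perturbed losses are nonnegative, so
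$$M_t\ge M_{t-1}+\min\{\widetilde\ell_{t,\hat k_t},\Gamma_t\}.\tag{3.1}$$
Hence $\widetilde\ell_{t,\hat k_t}\le M_t-M_{t-1}$ unless $\ell_{t,\hat k_t}>0$ and $\Gamma_t<s(\ell_{t,\hat k_t})$. The perturbations in trial $t$ are independent of $(\hat k_t,\Gamma_t)$, so taking expectations gives $\beta\hat\ell_t\le\mathbb E[M_t-M_{t-1}]+\beta\delta_t$. Now sum over trials and use $\mathbb EM_t\le\beta L_t^*$. ■

Two sources of noise make a small margin unlikely. One is the variance (2.2), which every expert has. The other is the noise from earlier losses of the same size as the current one, which prevents the adversary from exploiting one expert for too long. The next lemma combines them. Its form, with a multiplicative and an additive term, resembles the stability bounds of Abernethy et al. (2019).

**Lemma 3.5** *Let $0\le y\le T$, and let $B$ be a set of trials such that $L^*_{t-1}\ge y$ for all $t\in B$. Then for every $\epsilon>0$,*
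$$\sum_{t\in B}\delta_t\le\epsilon\sum_{t\in B}\hat\ell_t+\frac{CK}\epsilon\,e^{-c_0\epsilon^2V(y)},\qquad\text{where } c_0=\frac{\alpha\beta}{8A}.$$

**Proof** Since $\delta_t\le\hat\ell_t$, we may assume $\epsilon<1$. Fix an expert $k$. Say that a trial $t$ with $\ell_{t,k}>0$ has *class* $i\ge0$ if $2^{-i-1}<s(\ell_{t,k})\le2^{-i}$. Let $u_t$ be the sum of $q(\ell_{t',k})$ over the trials $t'<t$ of the same class as $t$.

Let $t\in B$ have class $i$. Condition on the perturbations of the other experts and on the tie-breaking order. Put $S=\widetilde L_{t-1,k}$ and $m=\min_{j\ne k}\widetilde L_{t-1,j}$. The event $\hat k_t=k$ has the form $S\in J$ of Lemma 3.3(a), and on it $\Gamma_t=m-S$. That lemma applies in two ways, both with $h\ge s(\ell_{t,k})$:

- with $X=S$, $h=1$ and $N=\alpha\beta V(y)/4$, by (2.2);
- with $X$ the sum of the earlier perturbed losses of class $i$, $h=2^{-i}$ and $N=\alpha\beta u_t/4$.

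The larger of the two values of $N$ is at least $\alpha\beta(V(y)+u_t)/8$. Using it and removing the conditioning, we get
$$\Pr\big(\hat k_t=k,\ \Gamma_t<s(\ell_{t,k})\big)\le\epsilon\Pr(\hat k_t=k)+Ce^{-c_0\epsilon^2V(y)}f(u_t),\qquad f(u)=\frac{e^{-c_0\epsilon^2u}}{\sqrt{1+u}} .$$

In class $i$ we have $\ell_{t,k}\le2^{-i}q(\ell_{t,k})$, and $u_t$ grows in steps of $q(\ell_{t,k})\le1$. As $f$ is decreasing,
$$\sum_{t\text{ of class }i}\ell_{t,k}f(u_t)\le2^{-i}\Big(1+\int_0^\infty f(u)\,\mathrm du\Big)\le\frac{C2^{-i}}\epsilon .$$
Summing over $i$ and $k$ proves the lemma. ■

**Proof of the upper bound in Theorem 3.1** Lemma 3.4 and Lemma 3.5 with $y=0$, $\epsilon=1/2$ and $B=\{1,\dots,t\}$ give
$$\widehat L_t\le2L_t^*+CK\qquad\text{for all }t\le T.\tag{3.2}$$
So the trials with $L^*_{t-1}<K$ contribute at most $CK$ to $\sum_t\delta_t$.

Divide the other trials into epochs $B_y=\{t:y\le L^*_{t-1}<2y\}$, for $y\in\{K,2K,4K,\dots\}$ with $y\le L$. By (3.2), $\sum_{t\in B_y}\hat\ell_t\le Cy$. Apply Lemma 3.5 with $\epsilon=\eta(y)/\sqrt{c_0}$, and write $z=s(y/T)$:
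$$\sum_{t\in B_y}\delta_t\le Cy\,\eta(y)+\frac{C}{\eta(y)}\cdot\frac K{1+Kz}\le Cy\,\eta(y).$$
The last step uses $K/(1+Kz)\le\ln(1+Kz)/z=y\,\eta(y)^2$. Finally, $y\,\eta(y)\le2\int_{y/2}^y\eta$, and these integrals add up to at most $G$. Lemma 3.4 completes the proof. ■

### 3.2. The Staircase Sequence

The lower bound comes from the following deterministic sequence.

**Definition 3.6 (Staircase)** *Take disjoint groups of experts $g=1,\dots,r+1$ of sizes $n_g$, with $n_{r+1}=1$. Take also levels $0=a_1\le\dots\le a_{r+1}$ and phase lengths $\tau_1,\dots,\tau_r$.*

- *In each of the first $T_0=\lceil T/2\rceil$ trials, the members of group $g$ get loss $a_g/T_0$.*
- *Phases $g=1,\dots,r$ follow. Phase $g$ has $\tau_g$ trials, in which groups $1,\dots,g$ get loss $1$ and the later groups get loss $0$.*

*Experts outside the groups get loss $1$ in all these trials.*

During phase $g$, the luckiest member of group $g$ has about $\sqrt{\tau_g\ln n_g}$ more of its losses dropped than an average member. So the next group can be placed this far below $a_g+\tau_g$, and the algorithm will still rarely move to it before the phase ends.

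**Lemma 3.7** *There is an integer $D$, depending only on $\alpha$, with the following property. Let $\tau_g,n_g$ $(1\le g\le r)$ be positive integers with $\sum_g\tau_g\le L/2$, $\sum_gn_g\le K-1$, and*
$$n_g\ge D,\qquad \tau_g\ge D\ln n_g,\qquad \tau_g\ge D\,V(\tau_1+\dots+\tau_{g-1})\qquad\text{for all }g.\tag{3.3}$$
*Then $\sum_g\sqrt{\tau_g\ln n_g}\le C\big(\mathcal R(T,K,L)+1\big)$.*

**Proof** Put $\Delta_g=c_1\sqrt{\tau_g\ln n_g}$ with $c_1^2=\alpha\beta/(4A)$. For large $D$, (3.3) implies
$$1\le\Delta_g\le\frac{\alpha\beta\tau_g}{2A}\le\frac{\tau_g}8 .\tag{3.4}$$
Use the staircase with $a_{g+1}=a_g+\tau_g-\Delta_g$. It has at most $T$ trials, its losses lie in $[0,1]$, and
$$L^*\le a_{r+1}=\sum_g(\tau_g-\Delta_g)\le L/2 .$$
For a member of group $g$, the second moments of the first $T_0$ perturbed losses sum to at most $2V(a_g)$, by (2.1). Also $V(a_g)\le\tau_g/D$ for $g\le r$.

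If $t$ is the $i$-th last trial of phase $g$, where $1\le i\le\tau_g$, define the barrier $b_t=\beta(a_{g+1}-i/2)$. It rises by at least $\beta/2$ per trial. This holds between phases too, because $\Delta_g\le\tau_g/2$. The algorithm loses $1$ in trial $t$ unless one of two things happens:

1. all members $k$ of group $g$ have $\widetilde L_{t-1,k}>b_t$;
2. some member $k$ of a later group has $\widetilde L_{t-1,k}\le b_t$.

We bound the expected number of trials of each kind.

*Trials of the first kind.* Fix $g$ and drop it from the notation. For a member $k$ of the group, $S=\widetilde L_{t-1,k}$ has variance $\sigma^2\le2V(a_g)+\tau\le2\tau$, and
$$b_t-\mathbb ES=\beta(i/2-\Delta).$$

If $i\le4\Delta$, then at least $\tau/2$ trials of the phase have passed, so $\sigma^2\ge\alpha\beta\tau/2$. By (3.4), Lemma 3.3(b) applies with $z=\Delta$, and gives $\Pr(S\le b_t)\ge A^{-1}n^{-1/2}$. All $n$ members therefore exceed the barrier with probability at most $e^{-\sqrt n/A}$.

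If $i>4\Delta$, then $b_t-\mathbb ES\ge\beta i/4$, and Chebyshev's inequality gives $\Pr(S>b_t)\le32\tau/(\beta i)^2$.

For large $D$, the expected number of trials of the first kind in this phase is thus at most
$$4\Delta e^{-\sqrt n/A}+\frac{16\tau}{\beta^2\Delta}=\Delta\Big(4e^{-\sqrt n/A}+\frac{16}{\beta^2c_1^2\ln n}\Big)\le\frac\Delta4 .$$

*Trials of the second kind.* We charge these to the later group that causes them. Let $Y_g$ be the minimum of $\widetilde L_{T_0,k}$ over a group $g\ge2$. The group stays at this value throughout phases $1,\dots,g-1$. In the $j$-th last trial of those phases the barrier is at most $\beta(a_g-j/2)$. So group $g$ is charged at most $\frac2\beta(\beta a_g-Y_g)_+$ times.

A nonnegative variable $W$ satisfies $\mathbb Ee^{\lambda(\mathbb EW-W)}\le e^{\lambda^2\mathbb E[W^2]/2}$ for $\lambda\ge0$. Hence each member $k$ of the group satisfies $\mathbb E\exp\big(\lambda(\beta a_g-\widetilde L_{T_0,k})\big)\le e^{\lambda^2V(a_g)}$. The sub-Gaussian maximal inequality, applied to these $n_g$ variables and the constant $0$, gives
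$$\frac2\beta\,\mathbb E(\beta a_g-Y_g)_+\le\frac4\beta\sqrt{V(a_g)\ln(n_g+1)} .$$
For $g\le r$ and large $D$ this is at most $\Delta_g/4$. For $g=r+1$ it is at most $4\sqrt L/\beta$.

*Conclusion.* The algorithm's expected loss is at least $\sum_g(\tau_g-\Delta_g/2)-4\sqrt L/\beta$, so
$$\mathcal R(T,K,L)\ge\frac12\sum_g\Delta_g-\frac4\beta\sqrt L .$$
To absorb the last term, give all experts independent fair coin losses for $\lfloor L\rfloor$ trials. On average the algorithm loses $\lfloor L\rfloor/2$. By Khintchine's inequality, the better of the first two experts loses at least $c\sqrt{\lfloor L\rfloor}$ less. Thus
$$\sqrt L\le C\big(\mathcal R(T,K,L)+1\big),\tag{3.5}$$
and the lemma follows. ■

### 3.3. Choosing the Steps

**Proof of the lower bound in Theorem 3.1** Write $\mathcal R=\mathcal R(T,K,L)$. We must show that $G\le C(\mathcal R+K)$. We first note that
$$\sqrt{L\ln(1+K)}\le C(\mathcal R+K).\tag{3.6}$$
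This follows from (3.5) if $K\le D$, and it is trivial if $L\le4DK$. Otherwise, apply Lemma 3.7 with $r=1$, $n_1=K-1$ and $\tau_1=\lfloor L/2\rfloor$.

*Discretizing the integral.* Let $i_K=\lfloor\log_2K\rfloor$. Partition $(0,L]$ into the sets
$$E_i=\{y:2^{-i-1}<s(y/T)\le2^{-i}\}\quad(0\le i<i_K),\qquad E_{i_K}=\{y:s(y/T)\le2^{-i_K}\}.$$
Let $y_i=\max E_i$, or $y_i=0$ if $E_i$ is empty. On $E_i$ we have $y\,\eta(y)^2\le C2^i\ln(1+K2^{-i})$, where for $i=i_K$ we use $y\,\eta(y)^2\le K$. Hence
$$G\le C\sum_{i=0}^{i_K}\gamma_i,\qquad\gamma_i=\sqrt{y_i\,2^i\ln(1+K2^{-i})}.$$
If $j>i$ and both sets are nonempty, (2.1) gives $y_j/y_i\le s(y_j/T)/s(y_i/T)\le2^{i+1-j}$. Therefore
$$\sum_{j\ge i}y_j\le3y_i\qquad\text{whenever }y_i>0.\tag{3.7}$$

Let $d\ge5$ be a large integer depending only on $D$. By (3.6), the terms $\gamma_i$ with $i<d$ add up to at most $C(\mathcal R+K)$. The terms with $y_i<K$ add up to at most $\sum_{i\le i_K}\sqrt{K2^i\ln(1+K2^{-i})}\le CK$.

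*The groups.* For each remaining index $i$, in decreasing order of $i$, create $2^{i-d}$ groups with
$$\tau=\big\lfloor2^{d-i}y_i/6\big\rfloor,\qquad n=\big\lfloor2^{d-3}\sqrt{K2^{-i}}\big\rfloor .$$
All groups together contain at most $\frac18\sum_{i\le i_K}\sqrt{K2^i}\le K/2\le K-1$ experts. By (3.7), the phases up to and including those of index $i$ have total length at most $y_i/2\le L/2$.

To check (3.3), put $u=2^{d-i}K\ge2^d$. Since $y_i\ge K$ and $V(y_i)\le2^{-i}y_i$,
$$2^{d-3}\le n\le u,\qquad \tau\ge\frac{2^{d-i}y_i}{12}\ge\frac1{12}\max\big\{u,\ 2^dV(y_i)\big\}.$$
So (3.3) holds when $d$ is large enough. Moreover $n^2\ge1+K2^{-i}$, so the groups of index $i$ contribute $2^{i-d}\sqrt{\tau\ln n}\ge c\gamma_i$ to the sum in Lemma 3.7. That lemma bounds the sum of the remaining $\gamma_i$ by $C(\mathcal R+1)$. ■

## 4. An Integral Test for Minimax Regret

Define
$$I(q)=\int_0^1\frac{\sqrt{q(x)}}x\,\mathrm dx=\int_0^1\frac{\mathrm dx}{\sqrt{xs(x)}}\ \in[2,\infty].$$
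Up to a constant, this is the length of the loss range $[0,1]$ measured in standard deviations of the noise. It decides whether the algorithm attains the minimax rate. When it is finite, the additive $K$ of Theorem 3.1 can also be removed.

**Theorem 4.1** *For every keep function $q$:*

*(a) for all $T\ge1$ and $K\ge2$,*
$$\mathcal R(T,K,T)\le C\Big(I(q)\sqrt{T\ln K}+\ln K\,\ln\ln(8K)\Big);$$

*(b) whether $I(q)$ is finite or not,*
$$\liminf_{K\to\infty}\ \liminf_{T\to\infty}\ \frac{\mathcal R(T,K,T)}{\sqrt{T\ln K}}\ \ge\ c\,I(q).$$

**Proof** For $L=T$,
$$\frac G{\sqrt T}=\int_0^1\sqrt{\ln\big(1+Ks(x)\big)}\;\frac{\sqrt{q(x)}}x\,\mathrm dx .\tag{4.1}$$
Since $\ln(1+Ks(x))/\ln K\to1$ for each $x$, part (b) follows from Theorem 3.1 and Fatou's lemma. Theorem 3.1 also gives (a) when $T\ge K^2$. Shorter horizons need a different argument, which is given in Appendix B. ■

It remains to verify the table in the introduction, with constants that may depend on $p$. Each $q_p$ is a keep function with $s_0=0$, so Corollary 3.2 gives the last column. Substituting $x=e^{-u}$ shows that $I(q_p)=\int_0^\infty(1+u/p)^{-p/2}\,\mathrm du$, which equals $2p/(p-2)$ for $p>2$.

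For $p\le2$ we have $e^{-u}\le s(e^{-u})\le Ce^{-u/2}$. The logarithm in (4.1) is then at least $\frac12\ln K$ for $u\le\frac12\ln K$, and the range $u\ge2\ln K$ contributes $O(1)$. So (4.1) is of order $\sqrt{\ln K}\int_0^{\ln K}(1+u/p)^{-p/2}\,\mathrm du$, which gives the remaining entries.

## Appendix A. Proof Details for Section 3

### A.1. Proof of Lemma 3.3

We use the Berry–Esseen theorem in the following form (see Shevtsova, 2010, for the constant). If a sum of independent $[0,1]$-valued variables has variance $\sigma^2>0$, then its distribution function is uniformly within $1/\sigma$ of the normal one with the same mean and variance.

By scaling, let $h=1$. Suppose for now that $\sigma>20$.

*Tilting.* For $\lambda\in[0,1]$, let $P_\lambda$ have density proportional to $e^{-\lambda X}$. Let $\mu_\lambda$ and $\sigma_\lambda^2$ be the mean and variance of $X$ under $P_\lambda$. The summands remain independent, and the density of each changes by a factor in $[1/e,e]$. Hence $\sigma^2/e\le\sigma_\lambda^2\le e\sigma^2$.

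Put $Z_\lambda=\mathbb Ee^{-\lambda(X-\mu_\lambda)}$. Differentiation gives $\mu_\lambda'=-\sigma_\lambda^2$ and $(\ln Z_\lambda)'=-\lambda\sigma_\lambda^2$. Together with Markov's inequality, this yields
$$\mu_0-\mu_\lambda\ge\frac{\lambda\sigma^2}e,\qquad e^{-e\lambda^2\sigma^2/2}\le Z_\lambda\le e^{-\lambda^2\sigma^2/(2e)},\qquad\Pr(X\le\mu_\lambda)\le Z_\lambda.\tag{A.1}$$

For $\lambda>0$ let $r=\min\{10/\lambda,\sigma_\lambda\}\ge10$. By Berry–Esseen, every interval of length $1$ has $P_\lambda$-probability at most $3/\sigma_\lambda$. The standard normal density exceeds $0.24$ on $[-1,0]$, so also
$$P_\lambda(\mu_\lambda-r<X<\mu_\lambda)\ge\frac{0.24\,r-2}{\sigma_\lambda}\ge\frac r{25\sigma_\lambda}.$$
The original measure has density $Z_\lambda e^{\lambda(X-\mu_\lambda)}$ with respect to $P_\lambda$. Therefore
$$\Pr(\mu_\lambda-1<X\le\mu_\lambda)\le\frac{3Z_\lambda}{\sigma_\lambda},\qquad\Pr(X<\mu_\lambda)\ge\frac{e^{-10}\,rZ_\lambda}{25\,\sigma_\lambda}.\tag{A.2}$$

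*Part (b).* Take $A>400$. By (A.1), $\mu_0-z=\mu_\lambda$ for some $0<\lambda\le ez/\sigma^2\le1$. We have $r/\sigma_\lambda=\min\{1,10/(\lambda\sigma_\lambda)\}\ge e^{-\lambda^2\sigma_\lambda^2}$. So (A.1) and (A.2) give the claim when $A$ is large enough.

*Part (a).* By conditioning on $X_0$ we may assume that $S=X$. The right-hand side decreases in $N$, so we may also assume that $N=\sigma^2$. Write $w=\Pr(X\in J)$ and $v=\Pr(X\in J,\ X>m-1)$, and assume $w>0$. We claim that, for an absolute constant $A_0$,
$$v\le\frac{A_0}{\sqrt{1+\sigma^2}}\;w\sqrt{\ln(e/w)}.\tag{A.3}$$
For $\sigma\le20$ this follows from $v\le w$. For $\sigma>20$ there are three cases.

- If $m\ge\mu_0$, Berry–Esseen gives $w\ge1/4$ and $v\le3/\sigma$.
- If $m<\mu_1$, then (A.1) gives $\ln(1/w)\ge\sigma^2/(2e)$, and $v\le w$ suffices.
- If $m=\mu_\lambda$ with $0<\lambda\le1$, then (A.2) gives $v/w\le75e^{10}/r\le75e^{10}(\lambda+\sqrt e/\sigma)$. By (A.1), $\lambda\le\sqrt{2e\ln(1/w)}/\sigma$.

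This proves (A.3). If $v\le\epsilon w$, we are done. Otherwise (A.3) forces $\ln(e/w)>\epsilon^2N/A_0^2$. Since $w\ln(e/w)\le1$, it follows that
$$v\le\frac{A_0\sqrt w}{\sqrt{1+N}}\le\frac{A_0\sqrt e}{\sqrt{1+N}}\,e^{-\epsilon^2N/(2A_0^2)} .$$
Both parts remain true when $A$ is increased, so one constant serves for both. ■

## Appendix B. Proofs for Section 4

We prove Theorem 4.1(a) for $T<K^2$ and $I=I(q)<\infty$. The margin of the leader may now typically be much smaller than $1$, in which case the bound of Lemma 3.5 is too weak. Instead we charge $\delta_t$ to the growth of a concave function of $M_t$.

### B.1. The Potential

Put $\kappa=3\ln K>2$, and for $y>0$ let
$$\nu(y)=T\sup\{q(x):s(x)\le y\},$$
where the supremum of the empty set is $0$. For any expert, $\nu(y)$ bounds the sum of $q(\ell_{t,k})$ over the trials with $s(\ell_{t,k})\le y$. For $0<y\le T$ define
$$\zeta(y)=\sqrt{\frac\kappa{V(y)}}+\sum_{j\in\mathbb Z:\ 2^j\ge y}2^{-j}\min\{\kappa,\nu(2^j)\},\qquad\psi(y)=\int_0^y\zeta ,$$
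and let $\psi(0)=0$. Then $\zeta$ is nonincreasing, and
$$\zeta(y)\ge\sqrt{\frac\kappa{V(y)}}+\frac{\min\{\kappa,\nu(y)\}}{2y}.\tag{B.1}$$

**Lemma B.1** $\ \psi(T)\le C\big(I\sqrt{T\kappa}+\kappa\ln\kappa\big)$.

**Proof** Integrating term by term,
$$\psi(T)=I\sqrt{T\kappa}+\sum_{j\in\mathbb Z}\min\{1,T2^{-j}\}\min\{\kappa,\nu(2^j)\}.$$
The terms with $j\ge0$ sum to at most $\kappa(\log_2T+3)$, and $\kappa\ln T\le\kappa\ln\kappa+\sqrt{T\kappa}$.

For $j<0$ with $\nu(2^j)>0$, let $x_j$ be the largest solution of $s(x)=2^j$. Then $\nu(2^j)=Tq(x_j)$ and $x_j=2^jq(x_j)$. As $q$ is nondecreasing, the intervals $(x_j,2x_j)$ are disjoint subsets of $(0,1]$. Moreover
$$\min\{\kappa,\nu(2^j)\}\le\sqrt{T\kappa\,q(x_j)}\le\frac{\sqrt{T\kappa}}{\ln2}\int_{x_j}^{2x_j}\frac{\sqrt{q(x)}}x\,\mathrm dx .$$
So these terms sum to at most $I\sqrt{T\kappa}/\ln2$. ■

### B.2. The Margin of the Leader

**Lemma B.2** *Let $S=\widetilde L_{t-1,k}$, and let $m\in(0,T]$ be a constant with $\nu(m)>1$. Then*
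$$\Pr(m-1<S\le m)\le C\zeta(m)\,\mathbb E\min\{1,(m-S)_+\}+Ce^{-\kappa}.$$

**Proof** Denote the probability on the left by $v$ and the expectation on the right by $U$. Let $w=\Pr(S\le m)\ge v$. We may assume that $w\ge4Ae^{-\kappa}$. Put
$$c_2=\frac{\alpha^3\beta}{256},\qquad\rho=\sqrt{\frac{A\kappa}{c_2V(m)}}\le C\zeta(m),\qquad h=\min\Big\{1,\frac1{2\rho}\Big\}.$$
Write $S=\sum_iX_i$, where $X_i$ equals $s_i\in(0,1]$ with probability $p_i\le\beta$ and is $0$ otherwise. Let $S'$ be the sum of the terms with $s_i\le h$.

*Case 1: $\mathbb ES'\ge\alpha m/8$.* By (2.2), the variance of $S'$ is at least $\frac{\alpha\beta}4V(\alpha m/8)\ge c_2V(m)$. Lemma 3.3(a) with $X=S'$, $N=c_2V(m)/h^2$ and $\epsilon=\rho h\le1/2$ gives
$$\Pr(m-h<S\le m)\le\rho hw+Ae^{-\kappa}\le\tfrac34w .$$
Hence $U\ge hw/4$. If $h<1$, then $v\le w\le8\rho U$. If $h=1$, the first inequality in the display gives $v\le4\rho U+Ae^{-\kappa}$.

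*Case 2: $\mathbb ES'<\alpha m/8$ and $h=1$.* Now $S=S'$, and $\rho\le1/2$ implies $m\ge V(m)\ge4\kappa$. Since $\mathbb Ee^S\le e^{(e-1)\mathbb ES}\le e^{m/4}$, Markov's inequality gives $v\le e^{1-3m/4}\le e^{-\kappa}$.

*Case 3: $\mathbb ES'<\alpha m/8$ and $h<1$.* Each $X_i$ vanishes with probability at least $\alpha$. Therefore
$$\mathbb E[X_i;\,S\le m]=s_ip_i\Pr(S-X_i\le m-s_i)\le\frac{s_ip_i}\alpha\Pr(S\le m-s_i).$$
We sum this over $i$. The terms with $s_i\le h$ contribute at most $w\,\mathbb ES'/\alpha\le mw/8$. The terms with $s_i>m$ contribute nothing. For all other terms we use $s_i\Pr(S\le m-s_i)\le U$. With $\mu=\sum_{i:\,h<s_i\le m}p_i$, we obtain
$$mw=\mathbb E[S;\,S\le m]+\mathbb E(m-S)_+\le\frac{mw}8+\frac{\mu U}\alpha+(1+m)U .$$
Consequently
$$v\le w\le C\Big(\frac{1+\mu}m+1\Big)U.\tag{B.2}$$

We bound $\mu$ in two ways. By the definition of $\nu$, $\mu\le\nu(m)$. Next, let $Q$ count the nonzero $X_i$ with $h<s_i\le m$. If $S\le m$, then $Q\le m/h$. So
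$$e^{-\kappa}\le w\le e^{m/h}\,\mathbb Ee^{-Q}\le e^{m/h-\mu/2},$$
which gives $\mu\le2\kappa+4\rho m$.

Since $\min\{\kappa,\nu(m)\}>1$, these bounds imply $1+\mu\le3\min\{\kappa,\nu(m)\}+4\rho m$. Also $1<2\rho$, because $h<1$. By (B.1), the factor multiplying $U$ in (B.2) is at most $C\zeta(m)$. ■

### B.3. Proof of Theorem 4.1(a)

Fix $t$ and $k$. Let $S=\widetilde L_{t-1,k}$ and $m=\min_{j\ne k}\widetilde L_{t-1,j}$. Define $W_{t,k}=\zeta(m)\min\{1,m-S\}$ if $S<m$, and $W_{t,k}=0$ otherwise. We claim that
$$\Pr(\hat k_t=k,\ \Gamma_t<1)\le\frac1\alpha\Pr(\hat k_t=k,\ M_{t-1}=0)+C\,\mathbb EW_{t,k}+Ce^{-\kappa}.\tag{B.3}$$
To see this, condition on the other experts and on the tie-breaking order. There are three cases.

- If $m=0$, the first term on the right suffices.
- If $m>0$ and $\nu(m)>1$, apply Lemma B.2.
- If $m>0$ and $\nu(m)\le1$, let $\pi$ be the probability that none of the perturbed losses in $S$ exceeds $m$. Since $1-\beta z\ge\alpha^z$ for $z\in[0,1]$, we have $\Pr(S=0)\ge\alpha^{\nu(m)}\pi\ge\alpha\Pr(S\le m)$. As $S=0$ implies $\hat k_t=k$, the first term again suffices.

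Multiply (B.3) by $\ell_{t,k}$ and sum over $t$ and $k$. Because $s\le1$, Lemma 3.4 shows that the resulting left-hand side bounds the regret. We treat the three terms on the right in turn.

*The first term.* Let $z_t$ be the number of experts with $\widetilde L_{t,k}=0$. Given the past perturbations, if $z_{t-1}\ge1$ then $\hat k_t$ is uniform on these experts. Each of them leaves the set with probability at least $\beta\ell_{t,k}$. So
$$\sum_{t,k}\ell_{t,k}\Pr(\hat k_t=k,\ M_{t-1}=0)\le\frac1\beta\,\mathbb E\sum_{t:\,z_{t-1}\ge1}\frac{z_{t-1}-z_t}{z_{t-1}}\le\frac{1+\ln K}\beta .$$

*The second term.* Given the past perturbations, at most one expert $k$ has $W_{t,k}>0$, and that expert is the unique leader. By (3.1) and the monotonicity of $\zeta$,
$$\psi(M_t)-\psi(M_{t-1})\ge\zeta(m)\min\{\widetilde\ell_{t,k},\,m-S\}.$$
For $x=\ell_{t,k}>0$, the conditional expectation of this minimum is $\beta q(x)\min\{s(x),m-S\}\ge\beta x\min\{1,m-S\}$. Hence
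$$\sum_{t,k}\ell_{t,k}\,\mathbb EW_{t,k}\le\frac{\mathbb E\psi(M_T)}\beta\le\frac{\psi(T)}\beta .$$

*The third term.* This sums to at most $CKTe^{-\kappa}\le C$, because $T<K^2$.

The regret is therefore at most $C(\psi(T)+\ln K)$, and Lemma B.1 completes the proof. ■
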